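# Residuals-based Offline Reinforcement Learning for All Costs at Once: The Action Space Determines the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residuals-based offline reinforcement learning (RL) builds a simulator by adding resampled residuals to a fitted transition function. The simulator does not depend on the cost, so we ask how accurate it can be for all Lipschitz costs simultaneously. With $N$ samples and state dimension $d\ge3$, Wasserstein perturbation bounds give the rate $N^{-1/d}$. We show that the true limit is set by the action space, provided the noise has a bounded density and the dynamics do not collapse volume. For a known transition function, the minimax rate is $N^{-1/2}$ with finitely many or scalar actions, and $N^{-1/m}$ with $m$-dimensional actions, $3\le m\le d$. For every compact action set in $\mathbb R^d$ with at least two points, we prove a lower bound for both values and policies that the residuals-based method attains up to logarithms. Fitting a Lipschitz transition function adds only a regression error averaged over states.

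## I. INTRODUCTION

When experiments on a system are unsafe or expensive, policies must be learned from logged transitions. Building on residuals-based sample average approximation [2], Zhu and Yu [1] fit a regression to these transitions and plan in a simulator that resamples its residuals. They prove consistency and finite sample guarantees for a given cost. Their analysis assumes a uniformly consistent regression, and assumes a uniform law of large numbers or an exponential bound for that cost.

A simulator, however, is usually reused, and costs are often adjusted after inspecting its rollouts. This calls for a guarantee that holds for all costs at once, as in reward-free RL [3]. Three facts suggest that such a guarantee must suffer from the state dimension. First, in tabular problems it multiplies the sample complexity by the number of states [3], [4]. Second, for an empirical noise law, the best cost-uniform bounds we know use the Wasserstein distance and have order $N^{-1/d}/(1-\gamma)$. The parametric rates in that literature concern a cost fixed in advance [5, Section 4]. Third, each simulated transition has only $N$ atoms, so its Wasserstein distance from a bounded density really is at least of order $N^{-1/d}$.

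In this paper, we determine how far the guarantees of [1] extend in this direction. Errors of the simulator at a small scale average out unless the controller can aim at them, and its ability to aim is limited by the packing numbers of the action space. The table lists the resulting rates at a fixed confidence level. Each is multiplied by $\gamma/(1-\gamma)$, regression error is omitted, and $\Psi_N$ is defined in (3).

| Action space | Method of [1] (Theorem 1) | Lower bound (Theorem 3) |
|---|---|---|
| fixed finite set, or $[-1,1]$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $[-1,1]^2$ | $N^{-1/2}\log^{3/2}N$ | $N^{-1/2}$ |
| $[-1,1]^m$, $3\le m\le d$ | $(\log N/N)^{1/m}$ | $N^{-1/m}$, attained in Theorem 2 |
| compact subset of $\mathbb R^d$ | $\Psi_N\log^{3/2}N$ | $\Psi_N$ |

Several ingredients come from earlier work. Convolution is known to restore parametric rates in problems without control [6], [7], and Fourier representations of additive noise have been used in RL [8]. Lemma 1 is a standard estimate, and we use it in the way the expansion of random Cayley graphs is used [9], [10]. The lower bound combines universal hashing [11], potential-based shaping [12], and standard testing arguments [13]. Our contribution is the matching dependence on the action space.

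Section II defines the problem. Section III proves the upper bounds. Section IV proves the lower bounds and shows where the state dimension remains unavoidable.

## II. PRELIMINARIES

### A. The Residuals-based Bellman Operator

Let $\mathcal S\subseteq[-1,1]^d$ be compact and convex, let $\mathcal A$ be a compact metric space, and let $\gamma\in(0,1)$. Write $H=\gamma/(1-\gamma)$. Transitions follow
$$s'=f^\star(s,a)+\epsilon,$$
where the noise is i.i.d. with an unknown zero-mean law $P$. As in [1], $f^\star(s,a)+\operatorname{supp}P\subseteq\mathcal S$, and policies are stationary and deterministic. In particular, $\operatorname{supp}P\subseteq[-2,2]^d$.

The dataset consists of $N$ transitions $(s^{(i)},a^{(i)},s'^{(i)})$, with state-action pairs drawn from a fixed behavior distribution independently of the noise. Let $P_N$ be the empirical law of the true noises $\epsilon^{(i)}$.

Let $\mathcal C$ be the set of continuous costs $c(s,a)$ that are $1$-Lipschitz in $s$. Given a regression estimate $\hat f_N$, set $\hat\epsilon_N^{(i)}=s'^{(i)}-\hat f_N(s^{(i)},a^{(i)})$. The operator of [1] is
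$$(\hat T_NQ)(s,a)=c(s,a)+\frac\gamma N\sum_{i=1}^N\min_{a'}Q\Big(\Pi_{\mathcal S}\big(\hat f_N(s,a)+\hat\epsilon_N^{(i)}\big),a'\Big),\tag{1}$$
where $\Pi_{\mathcal S}$ is Euclidean projection. It is a $\gamma$-contraction in the supremum norm [1, Theorem 1]. The *residuals-based method* returns its fixed point $\hat Q_c$ and a greedy policy $\hat\pi_c$.

### B. Learning for All Costs

A *learner* maps the dataset to a family $(\hat Q_c,\hat\pi_c)_{c\in\mathcal C}$. Let $Q_c^\star$ and $V_c^\star$ be the true optimal value functions, and let $V_c^\pi$ be the true discounted cost of $\pi$. For an initial distribution $\rho$, define
$$\mathrm{Err}=\sup_{c\in\mathcal C}\int\max_a|\hat Q_c-Q_c^\star|(s,a)\,\rho(ds),\qquad \mathrm{Reg}=\sup_{c\in\mathcal C}\big(V_c^{\hat\pi_c}(\rho)-V_c^\star(\rho)\big).\tag{2}$$
The suprema are taken after the data are drawn, so they cover data-dependent costs.

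Let $K(r)$ be the largest number of actions with pairwise distances at least $r$, and set
$$\Psi_N=\sup_{0<r\le1}\ r\min\Big\{1,\sqrt{K(r)/N}\Big\}.\tag{3}$$
This is the largest term in the classical multiscale bound for estimating a distribution *on $\mathcal A$* in the Wasserstein distance $\mathsf W_1$ [14]. For $\mathcal A=[-1,1]^m$, we have $\Psi_N\asymp N^{-1/\max\{m,2\}}$.

## III. GUARANTEES FOR ALL COSTS

### A. Noise Error Seen through the Dynamics

We make two assumptions.

**Assumption 1.** For some $L_f<1/\gamma$ and all states and actions,
$$\|f^\star(s_1,a_1)-f^\star(s_2,a_2)\|\le L_f\|s_1-s_2\|+\operatorname{dist}(a_1,a_2).$$

The condition in $s$ is that of [1, Proposition 1]. The constant in $a$ is normalized by scaling the metric, and the condition in $a$ is no restriction when $\mathcal A$ is finite. Write $L_V=1/(1-\gamma L_f)$.

**Assumption 2.** (i) The laws $P$ and $\rho$ have densities at most $B$. (ii) For every $a$ and every Borel set $E$,
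$$\operatorname{vol}\{s\in\mathcal S:f^\star(s,a)\in E\}\le\kappa\operatorname{vol}(E).$$

No smoothness of the densities is required. Part (ii) holds if the maps $f^\star(\cdot,a)$ have uniformly Lipschitz inverses, as for a short Euler step of a Lipschitz vector field. In this section, $C$ denotes constants depending only on $d$, $B$ and $\kappa$.

For a finite signed measure $\mu$ and continuous functions $g,G$, define
$$\phi_\mu(\xi)=\int e^{i\langle\xi,x\rangle}\mu(dx),\qquad(\mu g)(y)=\int g(y+x)\,\mu(dx),$$
$$[G]=\int_{\mathcal S}\max_a|G(f^\star(s,a))|\,ds.$$
For $j\ge0$, let $\Xi_j=\{\xi:\|\xi\|\le2^{j+1}\}$.

**Lemma 1.** For $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_{\Xi_j}|\phi_{P_N-P}|\le C\sqrt{\frac{j+\log(2/\delta)}N}\qquad\text{for all }j\ge0.\tag{4}$$

*Proof.* On $[-2,2]^d$, the functions $e^{i\langle\xi,\cdot\rangle}$ with $\xi\in\Xi_j$ have a uniform $u$-net of size $(C2^j/u)^d$ for $u\le1$. Dudley's entropy integral [15] bounds the expected supremum by $C\sqrt{(j+1)/N}$.

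Changing one sample changes the supremum by at most $2/N$. By the bounded differences inequality, it exceeds its mean by $u$ with probability at most $e^{-Nu^2/2}$. Set this probability to $\delta2^{-j-1}$ and sum over $j$. ∎

The next lemma bounds how well a controller can aim at a function of bounded frequency. Fix a real Schwartz function $\Phi$ whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Let $\Phi_j(x)=2^{jd}\Phi(2^jx)$.

**Lemma 2.** Suppose Assumptions 1 and 2 hold. If $G\in L^2(\mathbb R^d)$ is continuous and has Fourier support in $\Xi_j$, then
$$[G]\le C\sqrt{K(2^{-j})}\,\|G\|_2.$$

*Proof.* Define
$$\bar G(y)=\max_{\|u\|\le2^{-j}}|G(y+u)|,\qquad\bar\Phi(x)=\max_{\|u\|\le2}|\Phi(x+u)|.$$
Since $G=G*\Phi_{j+1}$,
$$\bar G(y)\le\int|G(x)|\,2^{(j+1)d}\,\bar\Phi\big(2^{j+1}(y-x)\big)\,dx.$$
The function $\bar\Phi$ is integrable, so Young's inequality gives $\|\bar G\|_2\le C\|G\|_2$.

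Let $\mathcal A_j$ be a largest $2^{-j}$-separated set of actions. Every action is within $2^{-j}$ of $\mathcal A_j$. Assumption 1, Cauchy–Schwarz and Assumption 2(ii) give
$$[G]^2\le2^d\sum_{a\in\mathcal A_j}\int_{\mathcal S}\bar G(f^\star(s,a))^2\,ds\le2^d\kappa K(2^{-j})\|\bar G\|_2^2.\qquad∎$$

Summing over scales leads to
$$\bar\Psi_N=\sum_{j\ge0}2^{-j}\min\left\{1,\sqrt{\frac{K(2^{-j})\,(j+\log(2/\delta))}N}\right\}.$$
The terms with $2^j>\sqrt N$ contribute at most $2N^{-1/2}\le2\Psi_N$. Hence
$$\bar\Psi_N\le C\,\Psi_N\log^{3/2}(2N/\delta).\tag{5}$$
When $K(r)=O(r^{-m})$, summing the series directly gives the middle column of the table.

**Proposition 1.** Suppose Assumptions 1 and 2 hold. On the event (4), every $1$-Lipschitz $g:\mathcal S\to\mathbb R$ satisfies
$$[(P_N-P)g]\le C\bar\Psi_N.$$

*Proof.* Subtract a constant so that $g$ vanishes somewhere in $\mathcal S$. Extend it to a $1$-Lipschitz function on $\mathbb R^d$, and multiply by a fixed Lipschitz cutoff that equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. These steps leave $[(P_N-P)g]$ unchanged.

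For $p\in\{2,\infty\}$, we now have $\|g\|_p\le C$ and $\|g(\cdot+u)-g\|_p\le C\|u\|$. Thus $\|g-g*\Phi_j\|_p\le C2^{-j}$. Put $g_0=g*\Phi_0$ and $g_j=g*(\Phi_j-\Phi_{j-1})$ for $j\ge1$. Then $g=\sum_jg_j$ uniformly, $g_j$ has Fourier support in $\Xi_j$, and
$$\|g_j\|_2+\|g_j\|_\infty\le C2^{-j}.\tag{6}$$

Let $\mu$ be a difference of two probability measures. Then $\|\mu g_j\|_\infty\le C2^{-j}$. Plancherel's theorem also gives $\|\mu g_j\|_2\le C2^{-j}\sup_{\Xi_j}|\phi_\mu|$. By Lemma 2,
$$[\mu g_j]\le C2^{-j}\min\Big\{1,\sqrt{K(2^{-j})}\,\sup_{\Xi_j}|\phi_\mu|\Big\}.\tag{7}$$
Take $\mu=P_N-P$, apply (4), and sum over $j$. ∎

### B. Finite Sample Guarantees

Let $\Delta(s,a)=\|\hat f_N(s,a)-f^\star(s,a)\|$, and define the averaged regression error
$$e_N=\int_{\mathcal S}\max_a\Delta(s,a)\,ds+\frac1N\sum_{i=1}^N\Delta(s^{(i)},a^{(i)}).$$

**Theorem 1 (Guarantee for the residuals-based method).** Suppose Assumptions 1 and 2 hold. With probability at least $1-\delta$, simultaneously for every continuous $\hat f_N$ that is $L_f$-Lipschitz in $s$, the residuals-based method satisfies
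$$\mathrm{Err}+\mathrm{Reg}\le CL_VH\,(\bar\Psi_N+e_N).$$

*Proof.* Work on the event (4), which involves neither $c$ nor $\hat f_N$. Fix $c\in\mathcal C$ and drop it from the notation.

If $Q$ is $L$-Lipschitz in $s$, then $\hat T_NQ$ is $(1+\gamma L_fL)$-Lipschitz in $s$. Value iteration from zero therefore shows that $\hat V=\min_a\hat Q$ is $L_V$-Lipschitz. Define
$$D(s,a)=\frac1N\sum_i\hat V\Big(\Pi_{\mathcal S}\big(\hat f_N(s,a)+\hat\epsilon_N^{(i)}\big)\Big)-(P\hat V)(f^\star(s,a)).$$
Projection is nonexpansive and fixes $f^\star(s,a)+\epsilon^{(i)}$. Also, $\|\hat\epsilon_N^{(i)}-\epsilon^{(i)}\|=\Delta(s^{(i)},a^{(i)})$. Hence
$$|D(s,a)|\le L_V\Big(\Delta(s,a)+\frac1N\sum_i\Delta(s^{(i)},a^{(i)})\Big)+\big|((P_N-P)\hat V)(f^\star(s,a))\big|.\tag{8}$$
Set $\bar D(s)=\max_a|D(s,a)|$. Proposition 1, applied to $\hat V/L_V$, gives
$$\int_{\mathcal S}\bar D\le CL_V(\bar\Psi_N+e_N).$$

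For a bounded function $F\ge0$, let $\|F\|_B$ be its largest mean under a distribution on $\mathcal S$ with density at most $B$. These distributions include $\rho$ and every true transition law. With $s'$ denoting the true next state, the Bellman equations give
$$(\hat Q-Q^\star)(s,a)=\gamma D(s,a)+\gamma\,\mathbb E[(\hat V-V^\star)(s')\mid s,a],$$
$$(\hat V-V^{\hat\pi})(s)=\gamma D(s,\hat\pi(s))+\gamma\,\mathbb E[(\hat V-V^{\hat\pi})(s')\mid s,\hat\pi(s)].$$
Thus both $F=\max_a|\hat Q-Q^\star|$ and $F=|\hat V-V^{\hat\pi}|$ satisfy
$$F(s)\le\gamma\bar D(s)+\gamma\|F\|_B.\tag{9}$$
Taking $\|\cdot\|_B$ yields
$$\|F\|_B\le H\|\bar D\|_B\le HB\int_{\mathcal S}\bar D.$$
The first choice of $F$ bounds Err, and the sum of the two choices bounds Reg. ∎

The regression and the residuals may use the same data. Data coverage and the regression class enter only through $e_N$. In particular, whenever $e_N=O(N^{-1/2})$, fitting the dynamics does not change the rate.

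We also obtain a bound in the supremum norm used in [1].

**Corollary 1.** On the same event,
$$\sup_{c\in\mathcal C}\|\hat Q_c-Q_c^\star\|_\infty\le\gamma L_V\big(\mathsf W_1(P_N,P)+2\|\Delta\|_\infty\big)+CL_VH(\bar\Psi_N+e_N).$$

*Proof.* The last term in (8) is at most $L_V\mathsf W_1(P_N,P)$. Substitute this into (9) and use the bound on $\|F\|_B$. ∎

For $d\ge3$, we have $\mathbb E\,\mathsf W_1(P_N,P)\le CN^{-1/d}$ [14]. This term appears without the factor $H$ that multiplies it in the Wasserstein perturbation bound [5, Theorem 2.4].

### C. Removing the Logarithm

For a known transition function, replacing the atoms of $P_N$ by a suitable bounded density removes the logarithm when $m\ge3$. We make no computational claim for this learner.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $f^\star$ is known, and $K(r)\le K_0r^{-m}$ on $(0,1]$ for some $m\ge3$. There is a learner such that, with probability at least $1-1/N$,
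$$\mathrm{Err}+\mathrm{Reg}\le CL_VH\,N^{-1/m}.$$
Here $C$ may also depend on $m$ and $K_0$.

*Proof.* Let $\mathcal P$ be the set of noise laws that satisfy the support condition and Assumption 2(i). It suffices to select $\tilde P\in\mathcal P$ with
$$[(\tilde P-P)g]\le CN^{-1/m}\qquad\text{for all $1$-Lipschitz }g.\tag{10}$$
We then plan with $(f^\star,\tilde P)$. The resulting value function is $L_V$-Lipschitz, and (9) applies as before. We may assume that $N$ exceeds a constant.

Extend and decompose $g$ as in Proposition 1. Choose $j_0<j_1$ with $2^{j_0}\asymp N^{1/m}/\log N$ and $2^{j_1}\asymp N^{1/m}$. Put $g^\circ=\sum_{j_0<j\le j_1}g_j$.

Let $\mathcal M$ consist of the signed measures $\nu$ of the form
$$\int G\,d\nu=\int_{\mathcal S}\chi(s)\,G(f^\star(s,\pi(s)))\,ds,$$
where $\pi$ is a policy and $\chi$ is a measurable sign. Then $[G]=\sup_{\nu\in\mathcal M}\int G\,d\nu$. Define the seminorm $|\mu|_\nu=\sup_g|\int\mu g^\circ\,d\nu|$.

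*Step 1: one measure $\nu$.* Lemma 2 and $L^2$ duality imply $\int_{\Xi_j}|\phi_\nu|^2\le C2^{jm}$. Writing $\mathcal F$ for the Fourier transform, we have
$$\int\mu g_j\,d\nu=(2\pi)^{-d}\int_{\Xi_j}(\mathcal Fg_j)\,\phi_\mu\,\phi_\nu.\tag{11}$$
Since $\mathbb E|\phi_{P_N-P}(\xi)|^2\le1/N$, Cauchy–Schwarz and (6) give
$$\mathbb E|P_N-P|_\nu\le C\sum_{j\le j_1}2^{j(m/2-1)}N^{-1/2}\le CN^{-1/m}.$$
Changing one sample changes $|P_N-P|_\nu$ by at most $C/N$.

*Step 2: a small net.* Each $\phi_\nu(\xi)$ is $\operatorname{vol}(\mathcal S)$ times the expectation of a random term $\pm e^{i\langle\xi,Y\rangle}$ with $Y\in[-1,1]^d$. By the entropy bound in Lemma 1, some average of $\lceil\log^3N\rceil$ such terms approximates this expectation within $C/\log N$ on $\Xi_{j_1}$. Rounding each $Y$ to a grid of mesh $1/N$ preserves this order of accuracy.

Counting the rounded averages gives a subset $\mathcal M_0\subset\mathcal M$ with $\log|\mathcal M_0|\le C\log^4N$ such that every $\nu\in\mathcal M$ has a $\nu'\in\mathcal M_0$ with
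$$\sup_{\Xi_{j_1}}|\phi_\nu-\phi_{\nu'}|\le C/\log N.$$

*Step 3: selection.* Choose $\tilde P\in\mathcal P$ satisfying
$$\sup_{\Xi_{j_0}}|\phi_{P_N-\tilde P}|\le C\sqrt{\frac{\log N}N},\qquad\max_{\nu\in\mathcal M_0}|P_N-\tilde P|_\nu\le CN^{-1/m},$$
and choose arbitrarily if no such law exists. The true law is feasible with probability at least $1-1/N$. The first constraint follows from Lemma 1. For the second, bounded differences and a union bound over $\mathcal M_0$ add $C\log^2N/\sqrt N\le CN^{-1/m}$ to the mean in Step 1.

On this event, set $\mu=\tilde P-P$. By (7), the scales $j\le j_0$ contribute at most $CN^{-1/m}(\log N)^{(3-m)/2}$ to $[\mu g]$, and the scales $j>j_1$ contribute at most $CN^{-1/m}$.

The density of $\mu$ has $L^2$ norm at most $2\sqrt B$. Applying (11) to $\nu-\nu'$ therefore gives
$$[\mu g^\circ]\le\max_{\nu'\in\mathcal M_0}|\mu|_{\nu'}+\frac{C\|g^\circ\|_2}{\log N}\le CN^{-1/m}+\frac{C2^{-j_0}}{\log N}\le CN^{-1/m}.$$
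This proves (10). ∎

## IV. LOWER BOUNDS

Let $\mathcal A\subseteq[-1,1]^d$ be any compact set of Euclidean diameter at least $1$. Every compact subset of $\mathbb R^d$ with at least two points can be translated and rescaled to this form. We use the linear system
$$\mathcal S=[-1,1]^d,\qquad f^\star(s,a)=\lambda(s+a),\qquad\rho=\mathrm{Unif}(U),\quad U=[-\tfrac12,\tfrac12]^d.\tag{12}$$
The constant $\lambda\le1/2304$ will depend only on $d$, and $1/\lambda$ is a multiple of $4$. The learner knows $f^\star$, so the dataset is equivalent to $N$ noise samples.

Call a zero-mean law on $U$ *nearly uniform* if its density lies in $[1-\lambda,1+\lambda]$. For such laws, Assumptions 1 and 2 hold with $L_V\le2$, $B=2$ and $\kappa=\lambda^{-d}$. In this section, $\gtrsim$ and $\lesssim$ hide constants depending only on $d$.

### A. Separating Two Noise Laws

**Lemma 3.** Let $P_+$ and $P_-$ be nearly uniform, let $g$ be $1$-Lipschitz on $\mathbb R^d$, and set
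$$G=(P_+-P_-)g,\qquad\Omega=\int\Big(\max_aG(f^\star(s,a))-\min_aG(f^\star(s,a))\Big)\rho(ds).$$
If $\Omega\ge40d\lambda\|G\|_\infty$, then no output of a learner has $\mathrm{Err}<H\Omega/16$ under both laws. The same holds for Reg.

*Proof.* For a reference law $\bar P$, consider the cost
$$c(s,a)=\tfrac12\big(g(s)-\gamma(\bar Pg)(f^\star(s,a))\big),\tag{13}$$
which belongs to $\mathcal C$. Under a noise law $P$, telescoping gives
$$V_c^\pi(\rho)=\frac12\int g\,d\rho+\frac\gamma2\sum_{t\ge0}\gamma^t\,\mathbb E\big[((P-\bar P)g)(f^\star(s_t,a_t))\big].\tag{14}$$

Each coordinate of $f^\star$ has magnitude at most $2\lambda$. Under a nearly uniform law, the density of every $s_t$ is therefore within $\lambda+4d\lambda\le5d\lambda$ of that of $\rho$ in $L^1$.

Put $J(\pi)=\int G(f^\star(s,\pi(s)))\,\rho(ds)$, so that $\max J-\min J=\Omega$. If $P\in\{P_+,P_-\}$ and $P-\bar P=\tau(P_+-P_-)$, then (14) becomes
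$$V_c^\pi(\rho)=\frac12\int g\,d\rho+\frac{\tau H}2\big(J(\pi)+\zeta_{P,\pi}\big),\qquad|\zeta_{P,\pi}|\le\Omega/8.$$

For Reg, take $\bar P=(P_++P_-)/2$, so that $\tau=\pm1/2$. The regrets of any $\pi$ under the two laws are at least
$$\frac H4\Big(J(\pi)-\min J-\frac\Omega4\Big)\quad\text{and}\quad\frac H4\Big(\max J-J(\pi)-\frac\Omega4\Big).$$
These sum to $H\Omega/8$.

For Err, replace $g$ by $-g$ if necessary so that $\min J\le-\Omega/2$, and take $\bar P=P_-$. The optimal value at $\rho$ is $\frac12\int g\,d\rho$ under $P_-$. Under $P_+$ it is smaller by at least $3H\Omega/16$. Since $\int\min_a\hat Q_c\,d\rho$ is within Err of the optimal value, the claim follows. ∎

### B. A Lower Bound for Every Action Space

We hide about $K(r)$ bits in a noise pattern that is periodic under a lattice. The controller can exploit the pattern whenever it can steer $f^\star(s,a)$ close to a given coset of that lattice. Hashing provides a suitable lattice whatever the shape of $\mathcal A$.

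Fix a nonzero $1$-Lipschitz function $\psi$ on $\mathbb R^d$, supported in $[0,1]^d$, with $|\psi|\le1$, $\int\psi=0$ and $\int x\psi(x)\,dx=0$. Define
$$\psi_2=\int\psi^2,\qquad\beta=\frac{\psi_2}{48\sqrt d},\qquad\alpha=\frac{(2\beta)^d}2.$$
These constants do not depend on $\lambda$. For $r\in(0,1]$, set
$$K=K(r),\qquad k=\lceil\sqrt d/r\rceil,\qquad n=k/\lambda,\qquad Z=\{-n/2,\dots,n/2-1\}^d.$$

**Lemma 4.** Let $q$ be a prime with $n\le q\le\alpha K/8$. There are a homomorphism $h:\mathbb Z^d\to\mathbb Z_q$ and an offset $b\in\mathbb Z_q$ with the following properties.

(i) The weights $w_l=n^{-d}|\{z\in Z:h(z)=l\}|$ satisfy $\sum_lw_l^2\le8/q$.

(ii) For all $s$ in a set of $\rho$-measure at least $\alpha/2$, and for each $l\in\{0,1\}$, there are $a\in\mathcal A$ and $z\in\mathbb Z^d$ with
$$\|nf^\star(s,a)-z\|_\infty\le\beta,\qquad h(z)+b=l.$$

*Proof.* Take $r$-separated actions $a_1,\dots,a_K$. The points $ka_i$ are $1$-separated in the maximum norm, so $q\le K\le(2k+1)^d\le n^d$.

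Choose $h$ and $b$ uniformly and independently. At points that are distinct modulo $q$, the values $h(z)+b$ are uniform and pairwise independent. The points of $Z$ are distinct modulo $q$, and hence
$$\mathbb E\sum_lw_l^2\le n^{-d}+1/q\le2/q.$$
Thus (i) fails with probability at most $1/4$.

Let $X(s)$ count the indices $i$ for which $nf^\star(s,a_i)=k(s+a_i)$ is within $\beta$ of an integer point in the maximum norm. Under $\rho$, each $k(s+a_i)$ is uniform modulo $\mathbb Z^d$. Therefore $\int X\,d\rho=2\alpha K$. Since $X\le K$, the set $S_0=\{X\ge\alpha K\}$ has $\rho$-measure at least $\alpha$.

Fix $s\in S_0$. The $X(s)$ integer points are distinct because $2\beta<1$. Their coordinates differ by at most $2k+2\beta<q$, so they are also distinct modulo $q$. The number of them with $h(z)+b=l$ has mean $X(s)/q\ge8$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/8$.

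The expected fraction of $S_0$ that misses one of the two labels is thus at most $1/4$. By Markov's inequality, (ii) fails with probability at most $1/2$. Some pair $(h,b)$ therefore satisfies both (i) and (ii). ∎

**Theorem 3 (Minimax lower bound).** There are constants $\lambda,\eta>0$, depending only on $d$, such that the following holds for the system (12). For every $\mathcal A$ as above, every $\gamma\in(0,1)$, every $N\ge1$ and every learner, some nearly uniform noise law satisfies
$$\mathbb P\{\mathrm{Err}\ge\eta H\Psi_N\}\ge1/4.$$
The same statement holds with Reg in place of Err.

*Proof.* Choose $r$ attaining at least half the supremum in (3). Note that $n\lesssim1/r$ once $\lambda$ is fixed.

*Case 1: $K\ge16n/\alpha$.* Bertrand's postulate gives a prime $q\in[\alpha K/16,\alpha K/8]$, and $q\ge n$. Take $h$ and $b$ from Lemma 4.

A cycle is $3$-colorable, so there is a set $I\subset\mathbb Z_q$ with $I\cap(I+1)=\emptyset$ and $\sum_{l\in I}w_l\ge1/3$. For $\sigma\in\{\pm1\}^I$, extended by zero outside $I$, let $P_\sigma$ have density
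$$1+\theta\sum_{z\in Z}\sigma_{h(z)}\,\psi(nx-z)\quad\text{on }U,\qquad\theta=\min\Big\{\lambda,\sqrt{\frac q{2304N}}\Big\}.$$
The moment conditions on $\psi$ make $P_\sigma$ a nearly uniform law.

For fixed $\sigma$ and uniform $\sigma'$, the distance $\sum_lw_l\mathbf 1\{\sigma_l\ne\sigma'_l\}$ has mean at least $1/6$. By Hoeffding's inequality and Lemma 4(i), it is below $1/12$ with probability at most $e^{-q/576}$. Greedy selection gives a family $\Sigma$ of at least $e^{q/576}$ vectors with pairwise distances at least $1/12$.

For distinct $\sigma,\sigma'\in\Sigma$, put $v=(\sigma-\sigma')/2$ and
$$g(x)=\frac1n\sum_{z\in\mathbb Z^d}v_{h(z)+b}\,\psi(nx-z),\qquad G=(P_\sigma-P_{\sigma'})g.$$
The function $g$ is $1$-Lipschitz and bounded by $1/n$. The two densities differ by at most $2\theta$ in $L^1$. Hence $G$ is $2\theta$-Lipschitz and $\|G\|_\infty\le2\theta/n$. Since $h$ is a homomorphism,
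$$G(z/n)=\frac{2\theta\psi_2}n\sum_lw_l\,v_l\,v_{l+h(z)+b}\qquad(z\in\mathbb Z^d).$$
This is at least $\theta\psi_2/(6n)$ when $h(z)+b=0$. It is zero when $h(z)+b=1$, because $v$ is supported on $I$.

For each state in Lemma 4(ii), the oscillation of $G(f^\star(s,\cdot))$ is therefore at least
$$\frac{\theta\psi_2}{6n}-\frac{4\theta\beta\sqrt d}n=\frac{\theta\psi_2}{12n}.$$
Consequently,
$$\Omega\ge\frac{\alpha\psi_2\theta}{24n}\ge\frac{\alpha\psi_2}{48}\|G\|_\infty.$$
If $40d\lambda\le\alpha\psi_2/48$, Lemma 3 applies to every pair in $\Sigma$. An output with loss below $H\alpha\psi_2\theta/(384n)$ then identifies $\sigma$.

The Kullback–Leibler divergence of $P_\sigma$ from $\mathrm{Unif}(U)$ is at most its $\chi^2$-divergence, which is at most $\theta^2$. For $\sigma$ uniform on $\Sigma$, Fano's inequality [13] shows that identification fails with probability at least
$$1-\frac{N\theta^2+\log2}{q/576}\ge\frac12.$$
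Here we used $q\ge n\ge2304$. Finally,
$$\theta/n\gtrsim r\min\{1,\sqrt{K/N}\}\gtrsim\Psi_N.$$

*Case 2: $K<16n/\alpha$.* Now $K\lesssim1/r$, so $\Psi_N\lesssim N^{-1/2}$. Choose two actions that differ in some coordinate, say the first, by $\ell\in[d^{-1/2},2]$. Let $\bar a$ be the average of their first coordinates.

Set $\omega=\pi/(2\lambda)$ and $\theta=\lambda/\sqrt N$. Let $P_\pm$ have densities $1\pm\theta\cos(\omega x_1)$ on $U$. These laws are nearly uniform because $\omega$ is a multiple of $2\pi$. For $g(x)=\cos(\omega x_1)/\omega$, we obtain $G(y)=(\theta/\omega)\cos(\omega y_1)$. Thus
$$\Omega\ge\frac{2\theta}\omega\sin\frac{\pi\ell}4\int_{-1/2}^{1/2}\Big|\sin\frac{\pi(u+\bar a)}2\Big|\,du\ge\frac{\theta}{4\sqrt d\,\omega}=\frac{\|G\|_\infty}{4\sqrt d}.$$
If $40d\lambda\le1/(4\sqrt d)$, Lemma 3 applies with $\Omega\gtrsim N^{-1/2}$.

By Pinsker's inequality, each $P_\pm^{\otimes N}$ is within total variation distance $\lambda$ of $\mathrm{Unif}(U)^{\otimes N}$. Every test therefore errs with probability at least $1/2-\lambda\ge1/4$ under one of the two laws.

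Choosing $\lambda$ to satisfy the requirements of both cases completes the proof. ∎

Theorems 1 and 3, together with (5), show that the residuals-based method with known $f^\star$ is minimax optimal up to logarithms for each such action space. Theorems 2 and 3 give the exact rate $HN^{-1/m}$ for $\mathcal A=[-1,1]^m\times\{0\}^{d-m}$ with $3\le m\le d$.

The lower bound is also informative for finite action sets. For a regular grid of $A\le N$ actions in $[-1,1]^d$, it has order at least $HA^{1/2-1/d}/\sqrt N$. Thus, for $d\ge3$, the sample complexity grows polynomially with the number of actions, although the only unknown is a noise law shared by all of them.

### C. Where the State Dimension Remains

The last result shows that the $N^{-1/d}$ term in Corollary 1 is necessary. It also shows that neither the bounded noise density nor the volume condition can be dropped.

**Proposition 2.** Let $d\ge3$. In each case below, for every learner that knows $f^\star$, there is a noise law under which the stated bound holds with probability at least $1/2$. The state space and $\rho$ are as in (12).

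(a) For the system (12) with nearly uniform noise, $\sup_c\|\hat Q_c-Q_c^\star\|_\infty\gtrsim\gamma N^{-1/d}$.

(b) For $f^\star\equiv0$, a single action and nearly uniform noise, $\mathrm{Err}\gtrsim HN^{-1/d}$.

(c) For $\mathcal A=[-1,1]$, $f^\star(s,a)=\frac14(s_d+a,s_1,\dots,s_{d-1})$, and noise that may have an atom, $\mathrm{Err}\gtrsim HN^{-1/d}$. Here $1-\gamma$ is below a constant depending only on $d$.

*Proof.* Let $n\ge4$ now be the smallest even integer with $n^d\ge N$, and define $Z$ from $n$ as before. For $\sigma\in\{\pm1\}^Z$, let $P_\sigma$ have density $1+\lambda\sum_z\sigma_z\psi(nx-z)$ on $U$.

Hoeffding's inequality and greedy selection give $e^{n^d/8}$ sign vectors with pairwise Hamming distances at least $n^d/4$. By Fano's inequality, identifying one of them fails with probability at least $1/2$. It remains to separate the values under each pair of laws $P_+=P_\sigma$ and $P_-=P_{\sigma'}$.

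Take $g(x)=\frac1{2n}\sum_z(\sigma_z-\sigma'_z)\psi(nx-z)$ and $G=(P_+-P_-)g$. Then
$$G(0)\ge\frac{\lambda\psi_2}{2n}\gtrsim N^{-1/d},\qquad G(0)\ge\frac{\psi_2}4\|G\|_\infty.$$

For (a), fix $(s,a)$ and translate $g$ so that the translated $G$ takes the value $G(0)$ at $f^\star(s,a)$. Use the cost (13) with $\bar P=P_-$, for which $V_-^\star=g/2$. Subtracting the Bellman equations gives
$$(Q_+^\star-Q_-^\star)(s,a)=\tfrac\gamma2G(0)+\gamma\big(P_+(V_+^\star-V_-^\star)\big)(f^\star(s,a)).$$
Hence $\|Q_+^\star-Q_-^\star\|_\infty\ge\gamma G(0)/4$.

For (b), the cost $c=g$ gives values that differ by $HG(0)$.

For (c), use the laws $(1-p)\delta_0+pP_\sigma$ with a small constant $p$. Their samples can be simulated from samples of $P_\sigma$, so identification is no easier.

Under the policy $a=-s_d$, the noiseless dynamics are nilpotent of order $d$. Thus $f^\star(s_t,a_t)=0$ whenever $t\ge d-1$ and the last $d-1$ noises vanish. This occurs for a discounted fraction of time at least $u=(\gamma(1-p))^{d-1}$.

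Use (13) with $-g$ in place of $g$ and with reference law $(1-p)\delta_0+pP_-$. By (14),
$$V_-^\star(\rho)-V_+^\star(\rho)\ge\frac{pH}2\big(uG(0)-(1-u)\|G\|_\infty\big)\ge\frac{pH}4G(0),$$
provided $p$ and $1-\gamma$ are sufficiently small in terms of $d$. ∎

Corollary 1, Theorem 3 and Proposition 2(a) together settle the supremum norm for the system (12). For $d\ge3$, the minimax error over all costs is $\gamma N^{-1/d}+H\Psi_N$ up to logarithms.

## V. CONCLUSIONS

We determined how accurately one residuals-based simulator can serve all Lipschitz costs. Under a bounded noise density and a volume condition, the minimax rate is $H\Psi_N$ up to logarithms, so its exponent depends on the action space alone. The method of Zhu and Yu attains this rate up to logarithms and an averaged regression error. For finite actions, scalar actions, and cubes of dimension $3\le m\le d$, the minimax rate is determined up to constants.

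These constants may be exponential in $d$, and we have not optimized them. The lower bounds concern all costs simultaneously and do not apply to a single cost fixed in advance. Three questions remain open: the exact logarithmic factor for two-dimensional actions, whether the unmodified simulator needs a logarithm when $m\ge3$, and the rate when the noise is confined to a subspace.
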